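\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tQ}{\widetilde{Q}}

\begin{document}

\title{Estimating nucleation in ergodic birth--and--growth processes:\\ a short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the birth--and--growth model $Y=(X+G)\cup B$, with bounded maximal growth $G$ and a stationary nucleation $B$ independent of $X+G$, Aletti, Bongiorno and Capasso estimate the hitting function of $B$ through a ratio of two spatial averages. This note proves strong consistency by conditioning the numerator on $X+G$. No regularity of the sets is needed. The set $Y$ is assumed to be stationary and ergodic, and to miss the test set with positive probability. The original proof uses these conditions, although the original statement omits them, and an example shows that the statement is false without the ergodicity of $Y$.
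\end{abstract}

\section*{Introduction}

Polymer crystallization and DNA replication are two of many phenomena in which germs appear at random and then expand (cf.\ \cite{Cap,HJBB}). Classical descriptions use Johnson--Mehl tessellations \cite{Moller} or fronts moving along their normals (e.g.\ \cite{BCP}). Describing growth by a Minkowski sum, as in \cite{MPV,ABCmodel}, removes the need for a smooth boundary. One time step then turns a random closed set $X$ into $Y=(X+G)\cup B$, where $G$ is the growth and $B$ is the nucleation.

Inference for this model was developed by Aletti, Bongiorno and Capasso \cite{ABC}. From the pictures of $X$ and $Y$ in a window they estimate $G$ by a set $\hG$. They then estimate $Q_B(K)=\Prob(B\cap K=\emptyset)$ by dividing the proportion of translates of $K$ that miss $Y$ by the proportion that miss $X+\hG$. Their main result \cite[Theorem 1.17]{ABC} asserts that this ratio is strongly consistent when $X$, $Y$, $G$ are regular closed and $B$ is stationary, ergodic and independent of $X$ and $G$. Its proof studies the denominator separately from the numerator. It relies on a uniform strong law for empirical capacity functionals \cite[Theorem 4.5]{Mol}, on propositions transferring ergodicity and regularity to $X+G$, on monotonicity and comparison results for the estimators of $G$, and on convergence in distribution of random sets. I know of no other proof. The same authors return to the subject in \cite{ABCfuzzy,ABCecmi}, of which I have seen only the abstracts; all comparisons below refer to \cite{ABC}.

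This note uses none of those tools. The point is that the denominator computed with the true $G$, multiplied by $Q_B(K)$, is exactly the conditional expectation of the numerator given $X+G$. It therefore has the same constant limit as the numerator. The error in $\hG$ is absorbed by enlarging $K$ slightly. Apart from elementary measure theory, the only limit theorem needed is the pointwise ergodic theorem, applied to $Y$ alone.

The statement in \cite{ABC} needs a correction. Its proof applies to $Y$ a strong law for stationary ergodic sets, and takes $Q_Y(K)$ to be positive, but neither condition is listed among the hypotheses. Both are explicit in Theorem~\ref{thm:main}. Without the first the assertion is false (Example~\ref{ex}), and without the second the ratio is either exact or undefined (Remark~\ref{rem:zero}). With these two conditions understood, Theorem~\ref{thm:main} contains the result of \cite{ABC}, for both estimators of $G$ and for the same windows. It also dispenses with the three regularity assumptions, with the ergodicity of $B$, and with the stationarity and ergodicity of $X$ that the original proof uses.

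Section~\ref{sec:prel} fixes notation and recalls the ergodic theorem. Section~\ref{sec:model} describes the model. Section~\ref{sec:G} treats both estimators of the growth by one compactness argument. Section~\ref{sec:B} gives the example and the proof of consistency, and then records what the same proof yields when $Y$ is stationary but not ergodic.

\section{Preliminaries}\label{sec:prel}

For $A,H\subseteq\R^d$ write
\[
A+H=\{a+h:a\in A,\ h\in H\},\qquad \check H=-H,\qquad A\ominus\check H=\{v:v+H\subseteq A\}.
\]
Lebesgue measure is denoted by $|\cdot|$ and the closed unit ball by $D$. For a random closed set (RaCS) $A$ and a compact set $K$, put $Q_A(K)=\Prob(A\cap K=\emptyset)$, so that $1-Q_A$ is the \emph{hitting function} of $A$. Two standard measurability facts will be used (see \cite{Mat}): the sum of a RaCS and a random compact set is a RaCS, and $\one\{A\cap(K+v)=\emptyset\}$ is jointly measurable in $(\omega,v)$.

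Let $K^m=K+\frac1m D$ for $m\ge1$. A closed set that misses the compact set $K$ is at positive distance from it. Hence
\begin{equation}\label{eq:cont}
\one\{A\cap K^m=\emptyset\}\uparrow\one\{A\cap K=\emptyset\}
\quad\text{and}\quad Q_A(K^m)\uparrow Q_A(K),\qquad m\to\infty .
\end{equation}

The \emph{observation windows} $W_1\subseteq W_2\subseteq\cdots$ are compact convex sets expanding to $\R^d$, which means that each compact set is eventually contained in $W_i$. Fix a non--empty compact set $K_0$, used for edge correction, and let $V_i=W_i\ominus K_0$. The sets $V_i$ are again compact, convex and increasing, and they expand to $\R^d$. After discarding finitely many, $|V_i|>0$. The empirical version of $Q_A$ is
\[
\hQ_{A,i}(K)=1-\frac{|(A+\check K)\cap V_i|}{|V_i|}
=\frac1{|V_i|}\int_{V_i}\one\{A\cap(K+v)=\emptyset\}\,dv .
\]
It is defined for every compact $K$, whether or not $K\subseteq K_0$.

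A RaCS $A$ is \emph{stationary} if its law is translation invariant. Let $\mathcal I_A$ be the $\sigma$--algebra of events $\{A\in\mathcal S\}$, where $\mathcal S$ is a measurable, translation invariant family of closed sets. A stationary $A$ is \emph{ergodic} if $\mathcal I_A$ is trivial. The next statement is the pointwise ergodic theorem of Wiener and Tempel'man, for increasing bounded convex sets with inradius tending to infinity, applied to one indicator function.

\begin{proposition}[{See \cite[Theorem 10.14]{Kal} or \cite[Proposition 12.2.II]{DVJ}}]\label{pro:erg}
If $A$ is a stationary RaCS and $K$ is compact, then
\[
\hQ_{A,i}(K)\longrightarrow L_A(K):=\Prob(A\cap K=\emptyset\mid\mathcal I_A)\qquad\text{a.s.}
\]
In particular, the limit is $Q_A(K)$ if $A$ is ergodic.
\end{proposition}

In \cite{ABC}, ergodicity is defined by asking that the averages over $v$ of $Q_A((K_1+v)\cup K_2)$ tend to $Q_A(K_1)Q_A(K_2)$. This is the same notion. Indeed, those averages tend to $\E[L_A(K_1)L_A(K_2)]$, so the condition says that every $L_A(K)$ is constant. Since the events $\{A\cap K=\emptyset\}$ form a $\pi$--system generating $\sigma(A)$, this holds exactly when $\mathcal I_A$ is trivial.

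\section{The birth--and--growth model}\label{sec:model}

The process in \cite{ABC} evolves by $\Theta_n=(\Theta_{n-1}+G_n)\cup B_n$, and the estimators involve only two consecutive states. Accordingly, let $X,Y,G,B$ be RaCS with
\[
Y=Z\cup B,\qquad\text{where } Z=X+G .
\]
Several sets $G$ may produce the same $Y$. The standing conventions of \cite[Section 1.2, (A-1), (A-2)]{ABC} select the largest one, and require it to contain the origin and to lie in a known deterministic compact set, here called $C$. Thus, throughout,
\begin{equation}\label{eq:G}
0\in G=Y\ominus\check X=\{g:g+X\subseteq Y\}\subseteq C .
\end{equation}
The set $G$ may be random and may depend on $X$. The remaining assumption (A-3) of \cite{ABC}, that $B$ contains no translate of $X$, will not be needed.

Independence of $B$ from $X$ and $G$ is understood as independence from the pair $(X,G)$, which is how it enters \cite[Proposition 1.12]{ABC}. Only the independence of $B$ and $Z$ will be used.

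\section{Estimators of the growth}\label{sec:G}

Written elementwise, the two estimators in \cite[(1.5), (1.6)]{ABC} are
\begin{align*}
\hG^1_W&=\{g\in C:\ x+g\in Y\cap W\text{ for all }x\in X\text{ with }x+C\subseteq W\},\\
\hG^2_W&=\{g\in C:\ x+g\in (Y\cap W)\cup E_W\text{ for all }x\in X\cap W\},
\end{align*}
where $E_W=\overline{((X\cap W)+C)\setminus W}$. Both are compact. Let $\hG_i$ denote either $\hG^1_{W_i}$ or $\hG^2_{W_i}$. Their consistency is due to \cite[Proposition 1.8, Corollary 1.10]{ABC}. As there, each $g\notin G$ is ruled out by some point of $X$; passing to a finite subcover handles both estimators at once.

\begin{proposition}\label{pro:G}
For every realization satisfying \eqref{eq:G} and every $\varepsilon>0$,
\[
G\subseteq\hG_i\subseteq G+\varepsilon D\qquad\text{for all large } i .
\]
\end{proposition}

\begin{proof}
Let $g\in G$ and $x\in X$, so that $g\in C$ and $x+g\in Y$. If $x+C\subseteq W$, then $x+g\in Y\cap W$. If $x\in W$, then $x+g$ lies in $Y\cap W$ or in $E_W$. This gives the first inclusion for both estimators.

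By \eqref{eq:G}, the open sets $\{g:x+g\notin Y\}$, $x\in X$, cover the compact set $F=\{g\in C:\operatorname{dist}(g,G)\ge\varepsilon\}$. Let $x_1,\dots,x_r$ index a finite subcover. For large $i$, all the sets $x_j+C$ lie in the interior of $W_i$ and so miss $E_{W_i}$. Moreover $x_j\in W_i$, because $0\in C$. Under either definition, every $g\in\hG_i$ then satisfies $x_j+g\in Y$ for all $j$. Hence $\hG_i$ misses $F$.
\end{proof}

\section{Hitting function of the nucleation}\label{sec:B}

The estimator of $Q_B(K)$ introduced in \cite[(1.13)]{ABC} is
\[
\tQ_{B,i}(K)=\frac{\hQ_{Y,i}(K)}{\hQ_{X+\hG_i,\,i}(K)} .
\]
The following example satisfies every printed hypothesis of \cite[Theorem 1.17]{ABC}, as well as (A-1)--(A-3), and in addition $X$ is stationary and ergodic. Yet the estimator is inconsistent. The mechanism is the classical one by which the product of a rotation with itself fails to be ergodic.

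\begin{example}\label{ex}
Let $d=1$. Take $U,U'$ uniform on $[0,1]$ and $\xi_n,\eta_n$, $n\in\mathbb Z$, uniform on $\{0,1\}$, all independent. Put $G=C=[0,\frac14]$ and
\[
X=\bigcup_{n:\,\xi_n=1}\bigl(U+n+[0,\tfrac14]\bigr),\qquad
B=\bigcup_{n:\,\eta_n=1}\bigl(U'+n+[0,\tfrac12]\bigr),\qquad Y=(X+G)\cup B .
\]
Each of these sets is regular closed, that is, the closure of its interior. The sets $X$ and $B$ are independent and stationary. They are ergodic, since an invariant event of either is a shift invariant event of an i.i.d.\ sequence.

Almost surely, for every $r$ there is an $n$ such that $\xi_n=1$ while all the other $\xi_k$, and all the $\eta_k$, with $|k-n|\le r$ vanish. Given $t\in\R$, take $r\ge|t|+3$. Then $t+U+n+[0,\frac14]$ misses $B$, and it lies in $Y$ only if it lies in $U+n+[0,\frac12]$, that is, only if $t\in G$. So \eqref{eq:G} and (A-3) hold. Also $\hG_i=G$, because $C=G$.

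Take $K=K_0=\{0\}$ and $W_i=[-i,i]$, and let $\lambda=\frac12-\operatorname{dist}(U-U',\mathbb Z)$. Given $U,U'$, the intervals $U+n+[0,\frac12]$ and $U'+k+[0,\frac12]$ overlap in pairs, each overlap having length $\lambda$. Both members of a pair are present with probability $\frac14$, independently for different pairs. By the strong law of large numbers, $Z$, $B$ and $Z\cap B$ have densities $\frac14$, $\frac14$ and $\frac\lambda4$. Therefore
\[
\tQ_{B,i}(K)\longrightarrow\frac{1/2+\lambda/4}{3/4}=\frac{2+\lambda}{3}\qquad\text{a.s.}
\]
This limit is uniform on $[\frac23,\frac56]$, so it differs almost surely from $Q_B(K)=\frac34$. Here $Y$ is stationary and $Q_Y(K)=\frac9{16}>0$.
\end{example}

The proof of consistency rests on a conditional form of the product formula $Q_Y=Q_BQ_Z$ of \cite[Proposition 1.12]{ABC}.

\begin{proposition}\label{pro:cond}
If $B$ is stationary and independent of $Z$, then, for every compact $H$ and every $i$,
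\begin{equation}\label{eq:cond}
\E\bigl[\hQ_{Y,i}(H)\bigm|Z\bigr]=Q_B(H)\,\hQ_{Z,i}(H)\qquad\text{a.s.}
\end{equation}
\end{proposition}

\begin{proof}
Since $Y=Z\cup B$,
\[
\hQ_{Y,i}(H)=\frac1{|V_i|}\int_{V_i}\one\{Z\cap(H+v)=\emptyset\}\,\one\{B\cap(H+v)=\emptyset\}\,dv .
\]
By independence, conditioning on $Z$ amounts to integrating over the law of $B$ with $Z$ fixed. The second indicator has mean $Q_B(H)$ for every $v$, so Fubini's theorem gives \eqref{eq:cond}.
\end{proof}

To pass from $Z$ to $X+\hG_i$, we bracket between $K$ and $K^m$, as is usual in Glivenko--Cantelli arguments.

\begin{theorem}\label{thm:main}
Let $Y=(X+G)\cup B$ satisfy \eqref{eq:G}. Suppose that $B$ is stationary and independent of $X+G$, and that $Y$ is stationary and ergodic. Let $K$ be compact with $Q_Y(K)>0$. Then, for either estimator of $G$, almost surely $\tQ_{B,i}(K)$ is defined for all large $i$ and
\[
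\tQ_{B,i}(K)\longrightarrow Q_B(K).
\]
\end{theorem}

\begin{proof}
For each compact $H$, Proposition~\ref{pro:erg} gives $\hQ_{Y,i}(H)\to Q_Y(H)$ a.s. These variables lie in $[0,1]$, so \eqref{eq:cond} and dominated convergence for conditional expectations give
\begin{equation}\label{eq:true}
Q_B(H)\,\hQ_{Z,i}(H)\longrightarrow Q_Y(H)\qquad\text{a.s.}
\end{equation}
Fix a realization for which both limits hold for all of $H=K,K^1,K^2,\dots$

Given $m$, Proposition~\ref{pro:G} yields $Z\subseteq X+\hG_i\subseteq Z+\frac1mD$ for large $i$. The set $Z+\frac1mD$ misses $K+v$ exactly when $Z$ misses $K^m+v$, and $Q_B(K^m)\le Q_B(K)$. Hence, for large $i$,
\begin{equation}\label{eq:sandwich}
Q_B(K^m)\,\hQ_{Z,i}(K^m)\ \le\ Q_B(K)\,\hQ_{X+\hG_i,\,i}(K)\ \le\ Q_B(K)\,\hQ_{Z,i}(K).
\end{equation}
By \eqref{eq:true}, the outer terms tend to $Q_Y(K^m)$ and $Q_Y(K)$. Letting $m\to\infty$ and using \eqref{eq:cont}, we see that the middle term tends to $Q_Y(K)$. So does $\hQ_{Y,i}(K)$. Since $Q_Y(K)>0$, dividing gives the claim.
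\end{proof}

\begin{remark}\label{rem:zero}
Nothing is lost by excluding $Q_Y(K)=0$. In that case $\hQ_{Y,i}(K)$ has mean zero, so it vanishes a.s. If $Q_B(K)=0$, the estimator therefore equals $Q_B(K)$ whenever it is defined. If $Q_B(K)>0$, then \eqref{eq:cond} gives $\hQ_{X+\hG_i,\,i}(K)\le\hQ_{Z,i}(K)=0$, and the estimator is a.s.\ $0/0$ in every window.
\end{remark}

\paragraph{The non--ergodic case.}
The same proof identifies the limit when $Y$ is only stationary. This is not needed for Theorem~\ref{thm:main}, but it shows exactly which assumptions can replace ergodicity.

\begin{corollary}\label{cor}
Assume \eqref{eq:G}, let $B$ be stationary and independent of $Z$, and let $Y$ be stationary. Let $K$ be compact with $L_Y(K)>0$ a.s. Then
\[
\tQ_{B,i}(K)\longrightarrow Q_B(K)\,\frac{L_Y(K)}{\E[L_Y(K)\mid Z]}\qquad\text{a.s.}
\]
Thus the estimator is strongly consistent if and only if $L_Y(K)$ is a.s.\ equal to a measurable function of $Z$. This is the case if $c(v):=Q_B(K\cup(K+v))-Q_B(K)^2$ tends to $0$ as $\|v\|\to\infty$, and in particular if $B$ is mixing.
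\end{corollary}

\begin{proof}
Put $M(H)=\E[L_Y(H)\mid Z]$. Now $\hQ_{Y,i}(H)\to L_Y(H)$, so the limit in \eqref{eq:true} becomes $M(H)$. By \eqref{eq:cont} and conditional monotone convergence, $M(K^m)\uparrow M(K)$ a.s. The middle term of \eqref{eq:sandwich} therefore tends to $M(K)$, which is a.s.\ positive. In particular $Q_B(K)>0$, and the first two assertions follow.

Given $Z$, the indicators $\one\{Y\cap(K+u)=\emptyset\}$ and $\one\{Y\cap(K+v)=\emptyset\}$ have covariance $0$ or $c(u-v)$. Hence
\[
\E\Bigl[\bigl(\hQ_{Y,i}(K)-\E[\hQ_{Y,i}(K)\mid Z]\bigr)^2\Bigr]\le\frac1{|V_i|^2}\int_{V_i}\int_{V_i}|c(u-v)|\,du\,dv .
\]
The left side tends to $\E[(L_Y(K)-M(K))^2]$ by bounded convergence. If $c$ vanishes at infinity, the right side tends to $0$, because $|c|\le1$ and $|V_i|\to\infty$. Then $L_Y(K)=M(K)$ a.s.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABC} G. Aletti, E. G. Bongiorno, and V. Capasso, Statistical aspects of birth--and--growth stochastic processes, arXiv:0803.2679 (2008).

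\bibitem{ABCmodel} G. Aletti, E. G. Bongiorno, and V. Capasso, A set--valued framework for birth--and--growth process, arXiv:0805.3912 (2008).

\bibitem{ABCfuzzy} G. Aletti, E. G. Bongiorno, and V. Capasso, Statistical aspects of fuzzy monotone set--valued stochastic processes. Application to birth--and--growth processes, Fuzzy Sets and Systems, 160 (2009) 3140--3151.

\bibitem{ABCecmi} G. Aletti, E. G. Bongiorno, and V. Capasso, A stochastic geometric framework for dynamical birth--and--growth processes: related statistical analysis, in: Progress in Industrial Mathematics at ECMI 2012, Springer, 2014, 371--377.

\bibitem{BCP} M. Burger, V. Capasso, and L. Pizzocchero, Mesoscale averaging of nucleation and growth models, Multiscale Model. Simul., 5 (2006) 564--592.

\bibitem{Cap} V. Capasso (Ed.), Mathematical Modelling for Polymer Processing, Mathematics in Industry, 2, Springer, Berlin, 2003.

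\bibitem{DVJ} D. J. Daley and D. Vere-Jones, An Introduction to the Theory of Point Processes, Vol.~II, second edition, Springer, New York, 2008.

\bibitem{HJBB} J. Herrick, S. Jun, J. Bechhoefer, and A. Bensimon, Kinetic model of DNA replication in eukaryotic organisms, J. Mol. Biol., 320 (2002) 741--750.

\bibitem{Kal} O. Kallenberg, Foundations of Modern Probability, second edition, Springer, New York, 2002.

\bibitem{Mat} G. Matheron, Random Sets and Integral Geometry, Wiley, New York, 1975.

\bibitem{MPV} A. Micheletti, S. Patti, and E. Villa, Crystal growth simulations: a new mathematical model based on the Minkowski sum of sets, in: Industry Days 2003--2004, Esculapio, Bologna, 2005, 130--140.

\bibitem{Mol} I. S. Molchanov, Statistics of the Boolean Model for Practitioners and Mathematicians, Wiley, Chichester, 1997.

\bibitem{Moller} J. M{\o}ller, Random Johnson--Mehl tessellations, Adv. in Appl. Probab., 24 (1992) 814--844.

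\end{thebibliography}

\end{document}
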